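\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{Moduli of singularities in multivariate normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kabata, Matsumoto, Uchida and Ueki showed that the mappings formed by two bivariate normal densities with distinct means fall into three $\A$-equivalence classes. For every $k\ge3$, we determine the dimensions $d$ in which the mappings formed by $k$ normal densities on $\R^d$ have a finite classification. The number of $\A$-equivalence classes is finite if and only if $d\le2$, and the number of topological classes is finite if and only if $d\le3$. Beyond these bounds there is a continuum of classes, even with pairwise distinct means. In particular, we exhibit a continuum of topologically distinct proper quadratic mappings $\R^4\to\R^3$. Thus the topological moduli of polynomial mappings, which Thom discovered and Nakai found in degree three, already occur in degree two.
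\end{abstract}

\section{Introduction}
Normal mixtures are a standard model for data drawn from several subpopulations. This paper asks how far their classification by the singularity theory of mappings can be carried.

For $i=1,\dots,k$, let
\[
f_i(\bx)=\frac{1}{(2\pi)^{d/2}|\Sigma_i|^{1/2}}\exp\left(-\frac12(\bx-\bmu_i)^T\Sigma_i^{-1}(\bx-\bmu_i)\right)
\]
be a normal density on $\R^d$. Every mixture $M_c=c_1f_1+\dots+c_kf_k$ is a linear function of the {\it product mapping}
\[
F=(f_1,\dots,f_k)\colon\R^d\to\R^k_{>0},
\]
so $F$ describes the mixtures for all weights at once (cf.\ \cite{RL}). We call two mappings $F,G$ {\it $\A$-equivalent} if $\Psi\circ F=G\circ\Phi$ for some diffeomorphisms $\Phi$ of the source and $\Psi$ of the target. We call them {\it topologically equivalent} if this holds with homeomorphisms. The target of a product mapping is taken to be $\R^k_{>0}$.

Kabata, Matsumoto, Uchida and Ueki \cite{KMUU} proved that there are exactly three $\A$-classes when $d=k=2$ and $\bmu_1\ne\bmu_2$, and they bounded the number of modes in each class. They also remarked that their reduction to generalized distance-squared mappings fails for three components. This leaves open whether a finite list exists for more components and more variables, at least up to topological equivalence.

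After taking logarithms, this is a question about polynomial mappings of degree two. Thom \cite{Thom} discovered that polynomial mappings of bounded degree can have a continuum of topological types. This does not happen for functions \cite{Fukuda}. Nakai \cite{Nakai84} found infinitely many types in degree three when the source and target have dimension at least three. In degree two, the results known to us are finiteness theorems. Quadratic mappings of the plane have finitely many affine classes \cite{FJ,FJM}, and quadratic mappings $\C^3\to\C^2$ have finitely many topological types \cite{Farnik}. See \cite{EH} for a survey. We know of no earlier example of topological moduli in degree two.

The answer for $k\ge3$ is given in Table \ref{tab:main}. Its first row follows from \cite{FJM}, and the other two rows are proved here.

\begin{table}[!htb]
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
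Dimension & $\A$-classes & Topological classes & Statement\\
\hline\hline
$d\le2$ & finite & finite & Corollary \ref{cor:plane}\\
\hline
$d=3$ & continuum & finite & Theorems \ref{thm:smooth}, \ref{thm:finite}\\
\hline
$d\ge4$ & continuum & continuum & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{center}
\caption{The number of classes of product mappings of $k$ normal densities on $\R^d$, for any fixed $k\ge3$. Each continuum is realized by densities with pairwise distinct means.}
\label{tab:main}
\end{table}

The main result is the last row. We construct triples of normal densities on $\R^4$ that depend on a parameter $a>\sqrt2$, and show that $a$ is determined by the topology of the partition of $\R^4$ into fibers of $F$. The second row shows that no such family exists in fewer variables, however many components are used.

Section 2 reduces the problem to quadratic mappings and recalls the results that we need. Section 3 treats trivariate densities. Section 4 constructs the topological moduli, and Section 5 gives explicit examples.

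\begin{rem}
The idea that the way in which nearby fibers approach a special fiber can carry a modulus comes from \cite{Thom,Nakai84}. In our example the limits of fibers record the collinear quadruples of a plane quartic. The rigidity of this structure (Proposition \ref{prop:rigid}) is an instance of the topological rigidity of webs (cf.\ \cite{Nakai87}), and our direct proof uses the classical method of abelian relations \cite{BB}. The new point is that the structure can be produced by three positive definite quadratic polynomials. The use of the isotopy lemmas to prove finiteness follows Thom and Fukuda \cite{Fukuda}.
\end{rem}

\section{Definite quadratic mappings}
A mapping $Q\colon\R^d\to\R^k$ is {\it quadratic} if its components are polynomials of degree at most two. Let $V(Q)$ be the linear span of the components and the constant $1$. We call $Q$ {\it definite} if $V(Q)$ contains a polynomial with positive definite Hessian, and {\it reduced} if $\dim V(Q)=k+1$. A definite mapping is proper. Two quadratic mappings into $\R^k$ with the same space $V$ differ by an invertible affine transformation of the target. {\it Affine equivalence} means $\A$-equivalence with affine $\Phi$ and $\Psi$.

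\begin{lem}\label{lem:log}
\begin{enumerate}
\item Every product mapping $F$ is $\A$-equivalent to a definite quadratic mapping.
\item Let $Q\colon\R^d\to\R^3$ be definite and reduced, and suppose that $dQ$ is nowhere zero. For every $k\ge3$ there are $k$ normal densities with pairwise distinct means whose product mapping is $\A$-equivalent to $(Q,0)\colon\R^d\to\R^k$ and has the same fibers as $Q$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first statement, take $(-\log f_1,\dots,-\log f_k)$.

For the second, the elements of $V(Q)/\R$ with positive definite Hessian form a nonempty open set $U$. Since $dQ$ is nowhere zero, the elements with a critical point at a given point form a proper linear subspace. Avoiding finitely many proper subspaces at each step, we can choose $P_1,\dots,P_k\in U$ which span $V(Q)/\R$ and have distinct minimum points. Let $f_i$ be the density proportional to $e^{-P_i}$. Then $V(-\log F)=V(Q)$.
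\end{proof}

\begin{thm}[\cite{FJ,FJM}]
For each $k$, the quadratic mappings $\R^2\to\R^k$ form finitely many affine equivalence classes.
\end{thm}

In one variable, the space $V$ of a definite mapping is $\langle1,x^2\rangle$ or $\langle1,x,x^2\rangle$ after a translation. Hence we obtain the first row of Table \ref{tab:main}.

\begin{cor}\label{cor:plane}
For $d\le2$ and each $k$, the product mappings form finitely many $\A$-classes.
\end{cor}

The following material is used only for Theorem \ref{thm:finite}. Here all sets and mappings are semialgebraic, $X$ and $Y$ are closed subsets of smooth manifolds, and $f\colon X\to Y$ is the restriction of a smooth mapping. A {\it stratification} of a set is a finite partition into smooth manifolds satisfying Whitney's conditions (a) and (b). A stratification of $f$ consists of stratifications of $X$ and $Y$ such that each stratum of $X$ is mapped submersively to a stratum of $Y$. {\it Thom's condition} for a stratum $A$ over a stratum $B$ requires that, as $p_j\in A$ tends to $p\in B$, every limit of $\ker d(f|_A)_{p_j}$ contains $\ker d(f|_B)_p$.

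\begin{thm}\label{thm:tools}
\begin{enumerate}
\item {\rm(\cite[Part I, 1.7]{GM})} If $f$ is proper, it has a stratification in which finitely many prescribed subsets of $X$ and $Y$ are unions of strata.
\item {\rm(\cite{Hironaka,Loi})} If $f$ is real valued, every stratification of $X$ has a refinement such that $f$ has constant rank on each stratum and satisfies Thom's condition.
\item {\rm(Thom's second isotopy lemma, \cite[Chapter II]{GWPL})} Let $f$ be proper and stratified with Thom's condition. Let $\pi\colon Y\to T$ be a proper smooth mapping to a manifold which is a submersion on each stratum. Then, locally over $T$, the mapping $f$ is trivialized by homeomorphisms which preserve the strata.
\item {\rm(Hardt's theorem, \cite[Theorem 9.3.2]{BCR})} The set $Y$ has a finite partition over each part of which $f$ is topologically a product, compatibly with finitely many prescribed subsets of $X$.
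\end{enumerate}
\end{thm}

\begin{rem}\label{rem:merge}
Suppose that a union $A$ of strata is a manifold on which $f$ has constant rank. The strata which are open in $A$ are dense in $A$, and both $T_pA$ and $\ker d(f|_A)_p$ are continuous in $p$. So if these strata satisfy Whitney's or Thom's conditions over a stratum $B$ disjoint from $A$, then so does $A$. This allows us to merge strata.
\end{rem}

\section{Product mapping of trivariate normal distributions}
We first show that the smooth classification is infinite. For equal means this reflects the classical moduli of nets of conics, but the following family has distinct means, as assumed in \cite{KMUU}.

\begin{thm}\label{thm:smooth}
For $d=3$ and every $k\ge3$, the product mappings with pairwise distinct means form a continuum of $\A$-classes.
\end{thm}
\begin{proof}
For $0<a<1$, set
\begin{equation}\label{eq:G}
G_a(x,y,z)=(z+y^2,\ xy,\ q_a),\qquad q_a=x^2+2axz+z^2.
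\end{equation}
The sum of the first and third components has positive definite Hessian, so $G_a$ satisfies the assumptions of Lemma \ref{lem:log}. It suffices to show that $(G_a,0)$ and $(G_b,0)$ are $\A$-equivalent only if $a=b$.

Such an equivalence gives $G_b\circ\Phi=\Psi\circ G_a$, where $\Psi$ is smooth and the diffeomorphism $\Phi$ preserves the rank of the differential. The origin is the only point at which $dG_a$ has rank one. Thus $\Phi(0)=0$ and $\Psi(0)=0$. We have
\[
\det dG_a=-2x(x+az)-4y^2(ax+z).
\]
By the chain rule, $d\Phi_0$ pulls $x(x+bz)$ back to a nonzero multiple of $x(x+az)$. It therefore preserves the null space of these forms, which is the $y$-axis.

Give $x,y,z$ the weights $2,1,2$. Up to terms of higher weight in each component,
\[
\Phi=(L_1(x,z)+\beta y^2,\ \alpha y,\ L_3(x,z)+\gamma y^2),
\]
where $\alpha\ne0$ and $L_1,L_3$ are independent linear forms. The components of $G_a$ have weights $2,3,4$. Comparing the terms of these weights in the respective components of $G_b\circ\Phi=\Psi\circ G_a$, we first get
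\[
L_3+(\gamma+\alpha^2)y^2=\sigma(z+y^2),\qquad \alpha y(L_1+\beta y^2)=\nu xy
\]
for some constants $\sigma,\nu$. So $L_3=\sigma z$, $L_1=\kappa x$ and $\beta=0$, with $\kappa\sigma\neq0$. The third component then gives
\[
\kappa^2x^2+2b\kappa x(\sigma z+\gamma y^2)+(\sigma z+\gamma y^2)^2=\rho q_a+\rho'(z+y^2)^2
\]
for some $\rho,\rho'$. The coefficient of $xy^2$ gives $\gamma=0$, and that of $y^4$ gives $\rho'=0$. Hence $\kappa^2=\sigma^2=\rho$ and $b\kappa\sigma=a\rho$, so $a=b$.
\end{proof}

We turn to the topological classification. The {\it critical set} of $Q\colon\R^3\to\R^k$ is the set where $dQ$ has rank less than $k$.

\begin{prop}\label{prop:cases}
Apart from finitely many affine classes, a reduced definite quadratic mapping $Q\colon\R^3\to\R^k$ is either finite-to-one on its critical set, or affinely equivalent to
\[
H_\tau(x,y,z)=(x^2+y^2+z^2+2x+\tau z,\ zx,\ zy)
\]
for some $\tau\in\R$.
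\end{prop}
\begin{proof}
We may assume that $Q_1=|\bx|^2$. Suppose that some fiber contains infinitely many critical points. Then $k\ge2$, and the fiber lies on a sphere $|\bx|^2=r>0$.

Let $k=2$. After a rotation, $Q_2=\sum_j(\lambda_jx_j^2+2b_jx_j)$ up to a constant. The critical points on the sphere satisfy $(\lambda_j-\theta)x_j+b_j=0$ for some $\theta$ and all $j$. Those for which $\theta$ differs from every $\lambda_j$ are finite in number, because $\sum_jb_j^2/(\lambda_j-\theta)^2=r$. A simple eigenvalue $\theta$ contributes at most two points. So, after renumbering, $\lambda_1=\lambda_2$ and $b_1=b_2=0$. Then $V(Q)=\langle1,|\bx|^2,\lambda z^2+bz\rangle$, and by scaling we can take $\lambda,b\in\{0,1\}$.

Let $k\ge3$, and translate the target so that $Q_2,\dots,Q_k$ vanish on the fiber. The complex projective closure of the sphere is $\C P^1\times\C P^1$, and complex conjugation exchanges its two rulings. On this surface $Q_2,\dots,Q_k$ define linearly independent forms of bidegree $(2,2)$. Some irreducible curve $\Gamma$ contains infinitely many points of the fiber. It is invariant under conjugation, so it has bidegree $(p,p)$. Its equation divides two independent forms of bidegree $(2,2)$, so $p=1$. Thus the fiber contains a circle.

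Choose Euclidean coordinates in which this circle lies in the plane $z=0$ and has center $0$. Then
\[
V(Q)=\langle1,\ x^2+y^2+z\ell\rangle+zW,
\]
where $W$ is a space of affine functions with $\dim W=k-1\ge2$, and $\ell$ is an affine function defined modulo $W$. This form is preserved by linear similarities of $(x,y)$, by scalings of $z$, and by the shears $(x,y)\mapsto(x+\beta_1z,y+\beta_2z)$. A shear adds $2\beta_1x+2\beta_2y$ and a multiple of $z$ to $\ell$.

Let $W_0$ be the restriction of $W$ to $z=0$. Either $W_0$ contains all affine functions of $(x,y)$, or it is defined by a point or a line of the projective plane. So there are finitely many possibilities for $W_0$ up to linear similarity.

If $z\in W$, then $W=\langle z\rangle\oplus W_0$ is preserved by shears and by scalings of $z$. These reduce $\ell$ to $0$ or $1$, which gives finitely many classes.

If $z\notin W$, then $\dim W_0\ge2$, and we can bring $W$ to one of
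\[
\langle1-\epsilon z,x,y\rangle,\qquad\langle1-\epsilon z,x\rangle,\qquad\langle x,y\rangle,\qquad\langle x-1,y\rangle,
\]
where $\epsilon\in\{0,1\}$. In the first two cases we can take $\ell=\gamma z$, using a shear of $y$ in the second. A scaling of $(x,y)$ then gives $\gamma\in\{0,\pm1\}$. In the last two cases $\ell=\gamma z+\tau$. Definiteness forces $\gamma>0$, and a scaling of $z$ gives $\gamma=1$. In the third case a homothety gives $\tau\in\{0,1\}$. In the fourth, a translation of $x$ gives $H_\tau$.
\end{proof}

\begin{lem}\label{lem:thom}
For each $k$, the quadratic mappings $Q\colon\R^3\to\R^k$ with $Q_1=|\bx|^2$ which are finite-to-one on their critical sets form finitely many topological classes.
\end{lem}
\begin{proof}
These mappings form a semialgebraic set. We prove finiteness for each semialgebraic subset $T$ of it by induction on $\dim T$. We may assume that $T$ is a smooth manifold.

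Since $|Q|\ge|\bx|^2$, the family extends continuously to the one-point compactifications. Let $X\subset S^3\times S^k\times T$ be its graph, and let $f\colon X\to Y=S^k\times T$ be the projection. Let $X_0\subset X$ consist of the critical points and the points at infinity. Then $X_0$ is closed, $f$ is finite-to-one on $X_0$, and $f$ is a submersion on the manifold $X\setminus X_0$.

Stratify $f$ compatibly with $X_0$ and $\{\infty\}\times T$. For each stratum $B$ of $Y$, merge the strata in the manifold $f^{-1}(B)\setminus X_0$ into one. Between two such manifolds, Whitney's and Thom's conditions hold because $f$ is a submersion there. Over a stratum in $X_0$, Whitney's conditions hold by Remark \ref{rem:merge}. Thom's condition over such a stratum is automatic, since $f$ is an immersion on it.

By Sard's theorem, the strata of $Y$ project submersively to $T$ outside a closed semialgebraic subset $T'\subset T$ of smaller dimension. By Theorem \ref{thm:tools}(3), the topological class is constant on each of the finitely many components of $T\setminus T'$. The induction hypothesis applies to $T'$.
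\end{proof}

The mappings $H_\tau$ collapse a plane of critical points onto a half-line, so Lemma \ref{lem:thom} does not cover them. We will blow them up and use the following form of the generic triviality of functions.

\begin{lem}\label{lem:function}
Let $\rho\colon Y\to\R$ be a continuous semialgebraic function, and let $Z_1,\dots,Z_m$ be a semialgebraic partition of $Y\times\R$. For all but finitely many $\tau_0$, there is an isotopy $\Psi_\tau$ of $Y$, defined for $\tau$ near $\tau_0$ and with $\Psi_{\tau_0}=\mathrm{id}$, such that $\Psi_\tau$ permutes the level sets of $\rho$ and each path $\tau\mapsto(\Psi_\tau(p),\tau)$ stays in a single $Z_j$.
\end{lem}
\begin{proof}
Using semialgebraic homeomorphisms and passing to the graph, we may assume that $Y$ is bounded and that $\rho$ is a coordinate with values in $[-1,1]$. We may then replace $Y$ by its closure, adding one set to the partition.

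Stratify $(\rho,\tau)\colon Y\times\R\to[-1,1]\times\R$ compatibly with the $Z_j$. Remove finitely many values of $\tau$, so that over each remaining interval the components of the target strata are open bands and disjoint graphs $\rho=r_i(\tau)$ of smooth functions. Between strata over a band, Thom's condition follows from condition (a).

For each graph, apply Theorem \ref{thm:tools}(2) to $\varphi=\rho-r_i(\tau)$. By Remark \ref{rem:merge}, we may keep the refinement only on $\{\varphi=0\}$. Remove finitely many more values, so that $\tau$ is a submersion on every stratum. Let $B\subset\{\varphi=0\}$ be a stratum, and suppose that the spaces $\ker d(\varphi|_A)$ tend to $\Lambda$ along a sequence in a stratum $A$ converging to $p\in B$. Then $\Lambda\supset T_pB$, so $d\tau$ is nonzero on $\Lambda$. Hence the kernels of $d(\rho,\tau)$ on $A$ tend to $\Lambda\cap\ker d\tau$, which contains $T_pB\cap\ker d\tau$. Thus $(\rho,\tau)$ satisfies Thom's condition, and Theorem \ref{thm:tools}(3) gives the isotopy.
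\end{proof}

\begin{prop}\label{prop:H}
The mappings $H_\tau$ form finitely many topological classes.
\end{prop}
\begin{proof}
Write $\xi=(x,y)$, and let $(r,u)\in\R\times\R^2$ be the target coordinates. With $L$ ranging over the lines through $0$ in $\R^2$, set
\[
X=\{(\xi,z,L)\mid\xi\in L\},\qquad Y=\{(r,u,L)\mid u\in L\}.
\]
These are the blow-ups of the source and target along an axis. The mapping $H_\tau$ lifts to $\tilde H_\tau(\xi,z,L)=(H_\tau(\xi,z),L)$. In the plane $L\times\R$, a fiber of $\tilde H_\tau$ is the intersection of a circle or a point with a hyperbola or a pair of lines. Hence the mapping $\tilde H\colon X\times\R\to Y\times\R$, $(p,\tau)\mapsto(\tilde H_\tau(p),\tau)$, is finite-to-one. It is also proper.

By Hardt's theorem, there is a finite partition of $Y\times\R$, compatible with $\{u=0\}$, over each part of which $\tilde H$ is a trivial covering compatible with $\{\xi=0\}$. Apply Lemma \ref{lem:function} to this partition with $\rho=r$. For all but finitely many $\tau_0$, we get an isotopy $\Psi_\tau$ on a compact interval around $\tau_0$. For $p\in X$, the path $(\Psi_\tau(\tilde H_{\tau_0}(p)),\tau)$ has a unique continuous lift $(\Phi_\tau(p),\tau)$ through $(p,\tau_0)$. Each $\Phi_\tau$ is a bijection preserving $\{\xi=0\}$, and
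\[
\tilde H_\tau\circ\Phi_\tau=\Psi_\tau\circ\tilde H_{\tau_0}.
\]

We check that $\Phi_\tau$ is continuous. The preimage of the path of $p$ is a finite union of disjoint compact arcs. Choose arbitrarily small disjoint neighborhoods of them. If $p'$ is close to $p$, then by properness its lift lies in the union of these neighborhoods. Being connected, it lies in the neighborhood of the lift through $p$. This proves continuity, and the same argument applies to $\Phi_\tau^{-1}$.

The homeomorphism $\Psi_\tau$ preserves $\{u=0\}$ and permutes the level sets of $r$, so it descends to a homeomorphism of $\R^3$. The image under $\Phi_\tau$ of a circle $\{\xi=0,\ z=z_0\}$ is a connected subset of $\{\xi=0\}$ on which $z^2+\tau z$ is constant. So $z$ is constant on it. The same holds for $\Phi_\tau^{-1}$, and $\Phi_\tau$ also descends to a homeomorphism. Thus the class of $H_\tau$ is locally constant outside a finite set of parameters.
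\end{proof}

\begin{thm}\label{thm:finite}
For $d=3$ and each $k$, the product mappings form finitely many topological classes.
\end{thm}
\begin{proof}
By Lemma \ref{lem:log}, a product mapping is $\A$-equivalent to $(Q,0)$ with $Q$ reduced and definite. A topological equivalence between reduced mappings extends by the identity on the remaining coordinates. Now apply Proposition \ref{prop:cases}, Lemma \ref{lem:thom} and Proposition \ref{prop:H}.
\end{proof}

\section{Topological moduli}
Let $d\ge4$, and write points of $\R^d$ as $(x,w,v)\in\R^2\times\R^2\times\R^{d-4}$. For $a>\sqrt2$, set
\[
m(x)=\bigl(a(1+x_1),\ x_2\bigr),\qquad n(x)=\bigl(ax_2,\ 1-x_1\bigr),
\]
and define
\begin{equation}\label{eq:Q}
Q_a(x,w,v)=\bigl(|x|^2,\ \ |w|^2+|v|^2+2\,m(x)\cdot w,\ \ n(x)\cdot w\bigr).
\end{equation}
We denote its components by $r,Y,Z$. The polynomial $\kappa r+Y$ has positive definite Hessian for $\kappa>a^2$. Also, $dr\ne0$ where $x\neq0$, and $dZ\ne0$ where $x=0$. So $Q_a$ satisfies the assumptions of Lemma \ref{lem:log}.

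\begin{defin}
A {\it limit fiber} is a compact set which is the Hausdorff limit of a sequence of nonempty fibers. A point $p$ is {\it exceptional} if some limit fiber lies in the fiber of $p$ but does not contain $p$.
\end{defin}

If the fibers over $\eta_j$ converge to $K$, then $\eta_j$ converges to a point $\eta$, and $K$ lies in the fiber over $\eta$. A point at which $Q_a$ is a submersion is not exceptional. A homeomorphism of $\R^d$ which maps fibers onto fibers preserves limit fibers and exceptional points.

To describe the fiber over $\eta=(r,Y,Z)$, we fix $x$ with $|x|^2=r$ and call the corresponding part of the fiber the {\it slice} over $x$. It is given by
\[
|w+m|^2+|v|^2=Y+|m|^2,\qquad n\cdot(w+m)=Z+m\cdot n.
\]
The vector $n(x)$ vanishes only at $e=(1,0)$, and $\det(m,n)=a(1-|x|^2)$. So for $x\ne e$ the slice is a sphere in an affine space of dimension $d-3\ge1$, with squared radius $D_\eta(x)/|n|^2$, where
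\begin{equation}\label{eq:D}
D_\eta(x)=Y|n|^2-2Z\,m\cdot n+a^2(1-r)^2-Z^2.
\end{equation}
The slice is empty if $D_\eta(x)<0$, and it is one point if $D_\eta(x)=0$.

Let $E$ be the fiber over $(1,0,0)$. There $D_\eta=0$, so $E=C\cup N$, where
\[
C=\{|x|=1,\ w=0,\ v=0\}
\]
and the slice $N$ over $e$ is a sphere of dimension $d-3$ and radius $2a$. These two sets meet only at $(e,0,0)$.

\begin{lem}\label{lem:exceptional}
Every fiber other than $E$ has finitely many exceptional points. No point of $N$ is exceptional.
\end{lem}
\begin{proof}
Suppose that $x\ne e$ and $D_\eta(x)>0$, and let $\eta_j\to\eta$ in the image of $Q_a$. Choose $x^{(j)}\to x$ with $|x^{(j)}|^2=r_j$. The slices over $x^{(j)}$ converge to the slice over $x$, which therefore has no exceptional point. So the slice over $x\ne e$ has at most one exceptional point, and it has none unless $D_\eta(x)=0$.

If $r=0$, there is only one slice. On a circle $|x|^2=r>0$, the function
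\[
m\cdot n=x_2\bigl(a^2(1+x_1)+1-x_1\bigr)
\]
is odd in $x_2$ and is not identically zero. The function $|n|^2=a^2x_2^2+(1-x_1)^2$ is even in $x_2$ and is not constant. Hence $D_\eta$ vanishes identically on the circle only if $\eta=(1,0,0)$. Otherwise it has finitely many zeros there.

The slice over $e$ is empty, a point, or a sphere of positive radius in $(w,v)$-space. On such a sphere we have $dr=2dx_1$ and $dZ=aw_1dx_2-w_2dx_1$, and the derivative of $Y$ in $(w,v)$ is nonzero. So $Q_a$ is a submersion on the dense subset $w_1\ne0$ of the sphere. Since limit fibers are closed, the sphere has no exceptional point.
\end{proof}

We identify $C\setminus N$ with $\R$ by
\[
x(t)=\left(\frac{t^2-1}{t^2+1},\ \frac{2t}{t^2+1}\right).
\]
At $x(t)$ we have
\begin{equation}\label{eq:g}
m=tn,\qquad|n|^2=\frac4{g_a(t)},\qquad\mbox{where}\quad g_a(t)=\frac{(1+t^2)^2}{1+a^2t^2}.
\end{equation}

\begin{defin}
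Four distinct real numbers $t_1,\dots,t_4$ are {\it $a$-collinear} if the points $(t_j,g_a(t_j))$ lie on a line.
\end{defin}

Such quadruples exist. Indeed, $g_a(t)=1+(2-a^2)t^2+O(t^4)$ has a strict local maximum at $0$, and $g_a(t)\to\infty$ as $t\to\pm\infty$. If the line is the graph of the affine function $\ell$, then
\begin{equation}\label{eq:quartic}
(1+t^2)^2-\ell(t)(1+a^2t^2)=\prod_{j=1}^4(t-t_j).
\end{equation}
Evaluating at $t=i/a$, we obtain
\begin{equation}\label{eq:abel}
\prod_{j=1}^4(1+iat_j)=(a^2-1)^2.
\end{equation}
The next proposition shows that collinearity can be read from the topology of the fibers.

\begin{prop}\label{prop:limit}
The numbers $t_1<t_2<t_3<t_4$ are $a$-collinear if and only if there is a limit fiber $K\subset E$ such that the closure of $\R\setminus K$ in $\R$ is $[t_1,t_2]\cup[t_3,t_4]$.
\end{prop}
\begin{proof}
Let $K\subset E$ be the limit of the fibers over $\eta_j=(r_j,Y_j,Z_j)\ne(1,0,0)$. Every limit fiber properly contained in $E$ arises in this way. Put $c_j=a^2(1-r_j)^2-Z_j^2$. The vectors $(Y_j,Z_j,c_j)$ are nonzero. After passing to a subsequence, suitable positive multiples of them converge to a vector $(Y,Z,c)\ne0$. The same multiples of $D_{\eta_j}$ converge locally uniformly on $\R^2$ to
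\[
D=Y|n|^2-2Z\,m\cdot n+c.
\]
By (\ref{eq:g}), $D(x(t))$ has the sign of $cg_a(t)-\ell(t)$, where $\ell(t)=8Zt-4Y$.

If $D(x(t))<0$, then for large $j$ the fibers have no points over a fixed neighborhood of $x(t)$. So $t\notin K$. If $D(x(t))>0$, the slices over $\sqrt{r_j}\,x(t)$ are nonempty for large $j$. They accumulate at the only point of $E$ over $x(t)$, so $t\in K$. The set $\R\setminus K$ is open, and $cg_a-\ell$ has finitely many zeros. Therefore
\begin{equation}\label{eq:gap}
\overline{\R\setminus K}=\overline{\{cg_a<\ell\}}.
\end{equation}
If this set is $[t_1,t_2]\cup[t_3,t_4]$, then the four endpoints are zeros of $cg_a-\ell$. So $c\neq0$, and they are $a$-collinear.

Conversely, suppose that $g_a(t)=8Zt-4Y$ at $t_1,\dots,t_4$. Consider the fibers over
\[
(1+\epsilon/a,\ \epsilon^2Y,\ \epsilon^2Z),\qquad\epsilon\to+0.
\]
Their functions $D_\eta/\epsilon^2$ converge to $D$ with $c=1$, which is positive near $e$. So these fibers are nonempty for small $\epsilon$. They are uniformly bounded, and hence a sequence of them converges to a limit fiber $K\subset E$. By (\ref{eq:gap}) and (\ref{eq:quartic}), the closure of $\R\setminus K$ is $[t_1,t_2]\cup[t_3,t_4]$.
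\end{proof}

\begin{prop}\label{prop:rigid}
Let $a,b>\sqrt2$. If a homeomorphism $h$ of $\R$ maps every $a$-collinear quadruple to a $b$-collinear quadruple, then $a=b$.
\end{prop}
\begin{proof}
Let $\Omega$ be the set of $(\alpha,\beta)$ for which $g_a(t)=\alpha t+\beta$ has four real roots $t_1<\dots<t_4$. By (\ref{eq:quartic}) these roots are simple. So $\Omega$ is open and nonempty, and the $t_j$ are smooth functions on it with
\[
(g_a'(t_j)-\alpha)\,dt_j=t_j\,d\alpha+d\beta.
\]
In particular, any two of the $dt_j$ are linearly independent. Put
\[
s(t)=bh(t),\qquad L(t)=\log(1+is(t)),
\]
with the principal branch. By (\ref{eq:abel}) for $b$, the sum $\sum_jL(t_j)$ is constant on $\Omega$.

We first show that $L$ is smooth on each $t_j(\Omega)$. Use $(t_1,t_2)$ as local coordinates. Multiply the identity
\[
L(t_1)=\mbox{const}-L(t_2)-L(t_3)-L(t_4)
\]
by a smooth function of $t_2$ with small support and integral one, and integrate in $t_2$. In the last two integrals we can take $t_3$ and $t_4$, respectively, as the variable of integration. Then $t_1$ occurs only in smooth kernels, so $L$ is smooth on $t_1(\Omega)$. The other indices are treated in the same way.

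We may now differentiate to get $\sum_jL'(t_j)\,dt_j=0$. The imaginary and real parts of the logarithmic differential of (\ref{eq:abel}) give
\[
\sum_j\frac{dt_j}{1+a^2t_j^2}=0,\qquad\sum_j\frac{t_j\,dt_j}{1+a^2t_j^2}=0.
\]
The four covectors $dt_j$ span a plane, so these two relations span all linear relations among them. Hence there are smooth complex functions $A,B$ on $\Omega$ with
\[
(1+a^2t_j^2)L'(t_j)=At_j+B\qquad(j=1,\dots,4).
\]
The vector field $\partial_\alpha-t_j\partial_\beta$ annihilates $t_j$. Applying it gives
\[
-A_\beta t_j^2+(A_\alpha-B_\beta)t_j+B_\alpha=0.
\]
This holds for four distinct numbers $t_j$, so $A_\beta=B_\alpha=0$ and $A_\alpha=B_\beta$. On an open rectangle $\Omega_0\subset\Omega$, we therefore have $A=\lambda\alpha+A_0$ and $B=\lambda\beta+B_0$ with complex constants $\lambda,A_0,B_0$. On the open set $J=\bigcup_jt_j(\Omega_0)$ this yields
\begin{equation}\label{eq:rational}
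\frac{s'}{s-i}=L'=R,\qquad R(t):=\frac{\lambda g_a(t)+A_0t+B_0}{1+a^2t^2}.
\end{equation}

The imaginary and real parts of (\ref{eq:rational}) are $s'/(1+s^2)$ and $ss'/(1+s^2)$. Since $s$ is injective, $\operatorname{Im}R$ is not identically zero. Thus $s$ agrees on $J$ with the nonconstant real rational function $\tilde s=\operatorname{Re}R/\operatorname{Im}R$, and $R$ is the logarithmic derivative of $\tilde s-i$. The logarithmic derivative of a rational function tends to $0$ at infinity, whereas $R\to\lambda/a^4$. So $\lambda=0$, and $\tilde s$ is a real M\"obius transformation.

The zeros and poles of $\tilde s-i$ in $\C$ are poles of $R$, so they belong to $\{\pm i/a\}$. The pole of a real M\"obius transformation is real or infinite. Hence $\tilde s$ is affine and takes the value $i$ at $i/a$ or $-i/a$. This means that $\tilde s(t)=\pm at$. For a quadruple coming from $\Omega_0$, equation (\ref{eq:abel}) now gives
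\[
(b^2-1)^2=\prod_j(1+ibh(t_j))=\prod_j(1\pm iat_j)=(a^2-1)^2.
\]
Therefore $a=b$.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge4$ and $a,b>\sqrt2$. If a homeomorphism of $\R^d$ maps the fibers of $Q_a$ onto the fibers of $Q_b$, then $a=b$. Consequently, for $d\geq4$ and every $k\ge3$, the product mappings with pairwise distinct means form a continuum of topological classes.
\end{thm}
\begin{proof}
Since collinear quadruples exist, Proposition \ref{prop:limit} shows that $C\setminus N$ has infinitely many exceptional points. By Lemma \ref{lem:exceptional}, the homeomorphism therefore maps the fiber $E$ of $Q_a$ onto the fiber $E$ of $Q_b$.

The point $C\cap N$ is the only point whose removal disconnects $E$. Of the two resulting components, only $C\setminus N$ contains exceptional points. So the homeomorphism restricts to a homeomorphism $h$ of $C\setminus N=\R$. By Proposition \ref{prop:limit}, $h$ maps $a$-collinear quadruples to $b$-collinear quadruples. Proposition \ref{prop:rigid} gives $a=b$.

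A topological equivalence maps fibers onto fibers, so the second statement follows from Lemma \ref{lem:log}.
\end{proof}

Together with Corollary \ref{cor:plane} and Theorems \ref{thm:smooth} and \ref{thm:finite}, this proves Table \ref{tab:main}.

\begin{cor}
Let $k\ge3$. The product mappings of $k$ normal densities on $\R^d$ form finitely many $\A$-classes if and only if $d\le2$, and finitely many topological classes if and only if $d\le3$.
\end{cor}

\section{Examples}
We write down densities which realize the moduli, and then give a complex example.

\subsection{Three variables}
\begin{exam}
Let $0<a<1/2$, and let $q_a$ be as in (\ref{eq:G}). The polynomials
\[
P_1=q_a+z+y^2,\qquad P_2=q_a+2(z+y^2),\qquad P_3=q_a+3(z+y^2)+xy
\]
have positive definite Hessians and span $V(G_a)/\R$. Let $f_i$ be the normal density proportional to $e^{-P_i}$. Different values of $a$ give $\A$-inequivalent product mappings, but these fall into finitely many topological classes.
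\end{exam}

\subsection{Four variables}
\begin{exam}
Let $d=4$ and $\sqrt2<a<2$, and let $r,Y,Z$ be the components of (\ref{eq:Q}). Set
\[
P_1=9r+Y,\qquad P_2=10r+Y,\qquad P_3=9r+Y+Z.
\]
Their quadratic parts are at least $9|x|^2-3a|x||w|+|w|^2$, so they are positive definite. The three normal densities proportional to $e^{-P_i}$ give a different topological class for each $a$.
\end{exam}

\begin{exam}
The moduli also occur when all mixtures are unimodal. In the proof of Lemma \ref{lem:log}, the $P_i$ can be chosen arbitrarily close to one element of $U$. After an affine change of the source, the $f_i$ are then as close as we like to the standard normal density. A critical point of $M_c$ is a zero of a convex combination of the $\nabla P_i$, so it lies in the ball $|\bx|<1/2$. Every $f_i$ is strictly concave on this ball. Hence each $M_c$ has exactly one critical point, while the product mapping still determines $a$.
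\end{exam}

\subsection{Complex quadratic mappings}
\begin{exam}
With a larger target, a rotation number argument of the kind used by Thom \cite{Thom} gives topological moduli in degree two over $\C$ as well. For irrational $\theta\in(0,1/2)$ and $\lambda=e^{2\pi i\theta}$, consider
\[
\C^4\to\C^5,\qquad(x,y,u,v)\mapsto\bigl(xy,\ u,\ v,\ u(x+y),\ v(x+\lambda y)\bigr).
\]
The infinite fibers are the conics $\{xy=r,\ u=v=0\}$. For $r\neq0$, we identify such a conic with $\C^*$ by the coordinate $x$. The limits of two-point fibers which lie in it are the sets $\{x,r/x\}$ and $\{x,\lambda r/x\}$.

A topological equivalence between the mappings for $\theta$ and $\theta'$ restricts to a homeomorphism $h$ from the conic $xy=1$ to a conic $xy=r\ne0$. The continuous functions $h(x)h(1/x)$ and $h(x)h(\lambda/x)$ take values in $\{r,\lambda'r\}$, so they are constant. The two constants differ because $h$ is injective. Thus $h(\lambda x)=(\lambda')^{\pm1}h(x)$. The orbit closures are circles, and comparing rotation numbers on them gives $\theta=\theta'$.
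\end{exam}

\end{document}
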